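\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Event-Triggered Estimation of Linear Systems:\\
Global and Geometric Convergence of the Iterative Design without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the algorithm of Molin and Hirche, which designs an event-trigger
and a remote estimator for a first-order linear system by optimizing them in turn.
Its convergence to the optimum is known for symmetric unimodal densities, where the
limit is the linear predictor, and comes without a rate. It is shown that the cost
converges to the global optimum from every initialization for all positive log-concave
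densities, however skewed. The reason is that the estimation error between two
transmissions is a convex function of the probabilities of crossing the thresholds.
If the densities have single modes, the fixpoint is unique and globally asymptotically
stable, and convergence is geometric. The same rate bound is obtained for symmetric,
strictly unimodal densities. The asymptotic convergence factor stays away from one,
uniformly in the horizon, for all stable and marginally stable systems. Examples show
that it can approach one exponentially fast for unstable systems, and that skewed
densities which are merely unimodal can trap the algorithm at a suboptimal design.
\end{abstract}

\section{INTRODUCTION}

An event-triggered sensor transmits only when its measurement is worth the price of
communication. The absence of a message then carries information. The best estimator
therefore depends on the event-trigger and vice versa, and their joint design is a
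nonconvex team problem.

The classical solutions rely on symmetry. Hajek, Mitzel and Yang \cite{hajek} and Lipsa
and Martins \cite{lipsa} use majorization to prove that symmetric threshold policies
are optimal. Extensions treat energy constraints and scaled orthogonal dynamics
\cite{nayyar}, and infinite horizons \cite{chak}. Later work on related control
problems also assumes Gaussian or symmetric noise \cite{sol,etc}. Molin and Hirche
\cite{mh12,mh17} propose an alternating algorithm that can be run for arbitrary
densities. Their main theorem states that the linear predictor is a globally
asymptotically stable fixpoint when the densities are symmetric and unimodal. It gives
no rate, and it does not cover skewed noise, for which the optimal estimator actually
has to be computed. Park and Martins \cite{park} analyze a procedure of the same kind
for nonlinear particle models, with a guarantee of person-by-person optimality. We know
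of no earlier guarantee of global optimality for the algorithm without symmetry, and of
no rate even for Gaussian noise.

This paper makes two contributions. First, for positive log-concave densities, every
fixpoint of the algorithm is shown to be globally optimal, and the cost of every run
tends to the optimum. The fixpoint is unique unless a density has a flat top. This
covers Gumbel, skew-normal and asymmetric Laplace noise. Second, convergence to the
unique fixpoint is shown to be geometric, both in this class and in the symmetric one,
with a bound whose dependence on the horizon is explicit.

Several tools are borrowed. The rescaling of the state and the reflection argument in
Lemma~\ref{lem:sym} are from \cite{mh12}. A decomposition at transmission times is
used in \cite{park}. The model for our result is the theory of Lloyd's quantization
algorithm for log-concave densities by Trushkin \cite{trushkin} and Kieffer
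\cite{kieffer}, including the use of a nonnegative Jacobian with row sums at most one.
There the density is fixed, whereas here each threshold changes all later densities.
Lemma~\ref{lem:int} uses variation diminishing \cite{karlin}. Lemma~\ref{lem:conv}
builds on the concavity of the density-quantile function \cite{bobkov} and on the idea
of Lewis and Thompson \cite{lewis} that log-concave convolution preserves the
dispersive order.

Section~\ref{S:problem} describes the model. Section~\ref{S:main} analyzes the
fixpoints and states the main theorem, which is proved in the appendix.
Section~\ref{S:ex} examines its limits by examples.

\medskip\noindent
\textbf{Notation.} We write $X^t=[x_0,\dots,x_t]$, $z^+=\max\{z,0\}$, $|\cdot|_\infty$
for the maximum norm and $*$ for convolution. Integrals without limits are Lebesgue
integrals over $\R$. Inequalities between vectors are componentwise. For a positive
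log-concave density $\phi$, the score $\ell$ is the right derivative of $\log\phi$. It
is nonincreasing.

\section{PROBLEM FORMULATION}\label{S:problem}

The process is
\[
x_{t+1}=ax_t+w_t,\qquad a\in\R\setminus\{0\}.
\]
The $w_t$ are i.i.d.\ with density $\phi_w$, zero mean and finite variance. The initial
state is independent of them and has finite variance. The density of
$w_{-1}=x_0-\E x_0$ is $\phi_{e_0}$.

The event-trigger selects $\delta_t=f_t(X^t)\in\{0,1\}$. The estimator receives
$z_t=x_t$ if $\delta_t=1$ and an erasure symbol otherwise, and it outputs
$\hat x_t=g_t(Z^t)$. For a price $\lambda>0$, the optimal cost over all measurable
policies is
\[
J^*=\inf_{f,g}\ \E\Big[\sum_{t=0}^{N-1}(x_t-\hat x_t)^2+\lambda\delta_t\Big].
\]
We assume that $\phi_{e_0}$ and $\phi_w$ are positive on $\R$ and that one of the
following conditions holds.
\begin{itemize}
\item[(L)] Both densities are log-concave.
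\item[(S)] Both are even, absolutely continuous and strictly decreasing on
$[0,\infty)$.
\end{itemize}
In either case the densities are bounded and absolutely continuous, with
$\int|\phi'|=2\max\phi$. A density has a \emph{single mode} if it attains its maximum
at only one point. This is automatic under (S).

\section{JOINT DESIGN OF EVENT-TRIGGER AND ESTIMATOR}\label{S:main}

\subsection{Iterative procedure}

Let $\tau_t$ be the last transmission time before $t$, or $-1$ if there is none. The
error of the linear predictor obeys
\[
e_0=w_{-1},\qquad e_{t+1}=(1-\delta_t)ae_t+w_t .
\]
A bias array $\alpha=(\alpha_{t,\tau})_{-1\le\tau<t<N}$ defines the estimator that adds
$\alpha_{t,\tau_t}$ to the linear prediction when nothing is received. Its cost is
\[
J(f,\alpha)=\E\Big[\sum_{t=0}^{N-1}(1-\delta_t)(e_t-\alpha_{t,\tau_t})^2
+\lambda\delta_t\Big].
\]

\noindent\textbf{Algorithm 1} \cite{mh12}. Choose $\alpha^0$ and repeat for
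$i=0,1,\dots$
\begin{enumerate}
\item Compute a minimizer $f^i$ of $J(\cdot,\alpha^i)$ by dynamic programming with
state $(e_t,\tau_t)$.
\item Set $\alpha^{i+1}_{t,\tau}=\E_{f^i}[e_t\mid\delta_{\tau+1}=\dots=\delta_t=0]$,
for the process started with $e_{\tau+1}=w_\tau$ and $\tau_{\tau+1}=\tau$.
\end{enumerate}
Ties may be broken in any measurable way. An entry whose conditioning event has
probability zero is left unchanged.

\subsection{Decomposition into cycles}

\emph{Cycle} $s\in\{0,\dots,N-1\}$ is the silent period with $\tau=s-1$. It has at most
$n=N-s$ stages. For $k=1,\dots,n$ put
\[
y_k=a^{1-k}e_{s+k-1},\qquad \beta_k=a^{1-k}\alpha_{s+k-1,s-1},\qquad q_k=a^{2(k-1)} .
\]
Until the next transmission, $y_k=v_1+\dots+v_k$ with independent steps
$v_k=a^{1-k}w_{s+k-2}$. Their densities $\phi_k$ inherit (L) or (S).

A \emph{rule} $\sigma$ consists of measurable functions $\sigma_k:\R\to[0,1]$, the
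probabilities of staying silent. It generates the unnormalized densities and survival
probabilities
\[
\pi_1=\phi_1,\quad \mu_k=\sigma_k\pi_k,\quad \pi_{k+1}=\mu_k*\phi_{k+1},\quad
p_k=\int\mu_k,\quad p_0=1 .
\]
Given rewards $c\in\R^n$, its gain is
$R(\sigma,\beta)=\sum_k\int(c_k-q_k(y-\beta_k)^2)\mu_k(y)\,dy$. The largest gain, also
among rules that depend on the past, is $G(\beta,c)=\E V_1(v_1)$, where $V_{n+1}=0$ and
\begin{equation}\label{eq:dp}
C_k(y)=c_k-q_k(y-\beta_k)^2+\E V_{k+1}(y+v_{k+1}),\qquad V_k=C_k^+ .
\end{equation}
Telescoping the integrals $\int V_k\pi_k$ gives
\begin{equation}\label{eq:gap}
G(\beta,c)-R(\sigma,\beta)=\sum_k\int(C_k^+-\sigma_kC_k)\pi_k .
\end{equation}
We call $\sigma$ a \emph{best response} if
$\one_{\{C_k>0\}}\le\sigma_k\le\one_{\{C_k\ge0\}}$ a.e.\ for all $k$.

The first lemma relates the cycles to the design problem. Define $\rho>0$ by
$\rho^2=\inf_b\E\min\{\lambda,(w_0-b)^2\}$.

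\begin{lemma}\label{lem:dec}
\textup{(a)} Given $\alpha$, set $G_N=0$ and let $G_s$ be the value $G(\beta,c)$ of
cycle $s$ with rewards $c_k=\lambda-G_{s+k}$. Then
$\min_fJ(f,\alpha)=\sum_{s<N}(\lambda-G_s)$. In each cycle, Algorithm 1 picks a best
response and replaces $\beta_k$ by the mean of $\mu_k/p_k$.

\textup{(b)} Set $G^*_N=0$ and let $G^*_s=\sup_\beta G(\beta,c^*)$ in cycle $s$, with
$c^*_k=\lambda-G^*_{s+k}$. Then $J^*\ge\sum_{s<N}(\lambda-G^*_s)$.

\textup{(c)} We have $c^*_k\ge\rho^2$. For $c=c^*$ and every $\beta$,
\begin{equation}\label{eq:bounds}
\rho^2-q_k(y-\beta_k)^2\le C_k(y)\le\lambda-q_k(y-\beta_k)^2 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $L_s=\sum_{t=s}^{N-1}(\lambda-G_t)$ and $L_N=0$. We show by backward induction
that $L_s$ is the least expected cost from the start of cycle $s$. Let $T$ be the stage
of the next transmission, with $T=n+1$ if there is none. For every value of $T$,
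\[
(\lambda+L_{s+T})\one_{\{T\le n\}}=\lambda+L_{s+1}-\sum_{k<T}c_k ,
\]
where the left side is read as $0$ for $T=n+1$. With optimal continuation, the expected
cost is therefore
\begin{equation}\label{eq:cyc}
\lambda+L_{s+1}-\E\sum_{k<T}\big(c_k-q_k(y_k-\beta_k)^2\big).
\end{equation}
Its minimum is $\lambda+L_{s+1}-G_s=L_s$, and its Bellman recursion is \eqref{eq:dp}.

(b) Define $L_s^*$ from $G^*$ in the same way, and take any $(f,g)$. Condition on a
history $X^{s-1}$ with $\delta_{s-1}=1$, or on nothing if $s=0$. The estimates used
until the next transmission are then fixed numbers, and they define a vector $\beta$.
By backward induction, the conditional cost from time $s$ on is at least \eqref{eq:cyc}
with $L^*,c^*$ in place of $L,c$. This is at least $L^*_s$.

(c) The term $\E V_{k+1}(y+v_{k+1})$ is the value of cycle $s+k$ for a shifted and
rescaled bias vector, or $0$ if $k=n$. It is thus at most $G^*_{s+k}=\lambda-c^*_k$,
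which proves the upper bound. For $s\ge1$ it follows that
$G^*_s\le\sup_b\E(\lambda-(w_0-b)^2)^+=\lambda-\rho^2$. Hence $c_k^*\ge\rho^2$, and the
lower bound follows from $V_{k+1}\ge0$.
\end{proof}

For the remaining lemmas, fix a cycle and rewards $c>0$. Then $C_k(\beta_k)>0$, so a
best response has $p_k>0$ and $\pi_k>0$ everywhere. A pair $(\beta,\sigma)$ is an
\emph{equilibrium} if $\sigma$ is a best response to $\beta$ and
$\int(y-\beta_k)\mu_k=0$ for all $k$.

For a best response $\sigma$ define
\[
h_{kk}(y)=y-\beta_k,\qquad
h_{kj}(y)=\E\big[(\sigma_{k+1}h_{k+1,j})(y+v_{k+1})\big]\quad(j>k).
\]
By backward induction, $C_k$ is $C^1$, and $V_k$ is Lipschitz with compact support and
$V_k'=\sigma_kC_k'$ a.e. Here we use that $C_k'=0$ a.e.\ on $\{C_k=0\}$. The same
induction gives
\begin{equation}\label{eq:env}
C_k'=-2H_k,\qquad H_k=\sum_{j\ge k}q_jh_{kj}.
\end{equation}
Since $\int h_{kj}\mu_k=\int(y-\beta_j)\mu_j$, every equilibrium satisfies
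\begin{equation}\label{eq:foc}
\int h_{kj}\mu_k=0\quad(j\ge k),\qquad \int V_k\pi_k'=-\int V_k'\pi_k=0 .
\end{equation}

\subsection{Symmetric unimodal and log-concave distributions}

We begin with the Lyapunov argument of \cite{mh12}, in a form that allows arbitrary
ties.

\begin{lemma}\label{lem:sym}
Assume \textup{(S)}. If $\beta\ne0$ and $\sigma$ is a best response, then the mean of
each $\mu_k/p_k$ has modulus less than $|\beta|_\infty$. If $\beta=0$, then each $C_k$
is even and strictly decreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Say that $u$ \emph{leans left} at $b$ if $u(b-x)\ge u(b+x)$ for a.e.\ $x>0$. For
$\phi=\phi_k$ and $x>0$,
\begin{equation}\label{eq:refl}
(u*\phi)(b-x)-(u*\phi)(b+x)
=\int_0^\infty[u(b-z)-u(b+z)]\,[\phi(x-z)-\phi(x+z)]\,dz ,
\end{equation}
and the second bracket is positive. For $b>\max_k\beta_k$, backward induction in
\eqref{eq:dp} therefore gives $C_k(b-x)>C_k(b+x)$ for all $x>0$. This proves the second
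claim, evenness being clear.

It also shows that $\sigma_k$ leans left at every such $b$. By continuity of
translation in $L^1$, it does so at $b=|\beta|_\infty$. If this $b$ is positive, then
$\pi_1$ leans left at $b$ with strict inequality. Whenever $\pi_k$ does, $\mu_k$ leans
left, strictly on a set of positive measure. Its mean is then less than $b$, and
$\pi_{k+1}$ leans left strictly by \eqref{eq:refl}. The mirrored argument shows that
the means exceed $-b$.
\end{proof}

Reflection is not available for skewed densities. The next lemma obtains the shape of
the event-trigger from the equilibrium conditions instead. We use an elementary fact.
If $\int u=0$, $u\le0$ to the left of $z_0$ and $u\ge0$ to its right, then
\begin{equation}\label{eq:cheb}
\int Bu=\int(B-B(z_0))u\ge0
\end{equation}
for every nondecreasing $B$ that is bounded on the support of $u$.

\begin{lemma}\label{lem:int}
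Assume \textup{(L)} or \textup{(S)}. At every equilibrium there are $l_k<\beta_k<r_k$
such that $C_k>0$ on $(l_k,r_k)$ and $C_k<0$ outside $[l_k,r_k]$. Moreover,
\begin{equation}\label{eq:signs}
h_{kj}(l_k)\le0\le h_{kj}(r_k)\quad(j\ge k),\qquad
\int_{l_1}^{r_1}h_{1j}\phi_1'\le0\quad(j\ge1).
\end{equation}
In particular $C_k'(l_k)>0>C_k'(r_k)$.
\end{lemma}

\begin{proof}
Under (S), Lemma~\ref{lem:sym} gives $\beta=0$ and intervals with $l_k=-r_k$. By
\eqref{eq:refl} with $b=0$, each $h_{kj}$ is odd and positive on $(0,\infty)$. This
yields \eqref{eq:signs}.

Assume (L). We first show, backward in $k$, that $h_{kj}$ is the product of a positive
and a nondecreasing function. If this holds for $h_{k+1,j}$, then the compactly
supported function $u=\sigma_{k+1}h_{k+1,j}$ is nonpositive to the left of some $z_0$
and nonnegative to its right. In
\begin{equation}\label{eq:vd}
\frac{h_{kj}(x)}{\phi_{k+1}(z_0-x)}
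=\int u(y)\frac{\phi_{k+1}(y-x)}{\phi_{k+1}(z_0-x)}\,dy
\end{equation}
the integrand is nondecreasing in $x$, because the score is nonincreasing.

Next we proceed forward in $k$. Suppose that $\sigma_1,\dots,\sigma_{k-1}$ are
indicators of intervals. Log-concavity is preserved by restriction to an interval and
by convolution \cite{ibr}, so $\pi_k$ is log-concave. Let $[l_k,r_k]$ be the convex
hull of the support of $\mu_k$. Its interior contains the mean $\beta_k$. For
$z\in(l_k,r_k)$, the sign pattern of $h_{kj}$ and \eqref{eq:foc} give
$\int_{-\infty}^zh_{kj}\mu_k\le0$, with strict inequality for $j=k$. By \eqref{eq:env}
and \eqref{eq:foc},
\[
\int_{-\infty}^zV_k'\pi_k>0>\int_z^\infty V_k'\pi_k .
\]
If $V_k(z)=0$, integration by parts turns this into
$\int_{-\infty}^zV_k\pi_k'<0<\int_z^\infty V_k\pi_k'$. Then $\pi_k$ decreases somewhere
before $z$ and increases somewhere after $z$, contrary to log-concavity. Hence $C_k>0$
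on $(l_k,r_k)$, and $\sigma_k$ is a.e.\ the indicator of this interval.

Since $\sigma$ is a best response, $C_k$ vanishes at $l_k$ and $r_k$. If $h_{kj}$ were
positive at some $y\le l_k$, it would be positive on $[l_k,r_k]$, contrary to
\eqref{eq:foc}. So $h_{kj}\le0$ and $C_k'(y)\ge2q_k(\beta_k-y)>0$ on $(-\infty,l_k]$.
The half-line $[r_k,\infty)$ is treated likewise. Finally,
$\int_{l_1}^{r_1}h_{1j}\phi_1'=\int\ell\,h_{1j}\mu_1\le0$ by \eqref{eq:cheb}, where
$\ell$ is the score of $\phi_1$.
\end{proof}

To compare equilibria, we describe an interval rule $\sigma_k=\one_{[l_k,r_k]}$ by its
exit probabilities
\[
\theta_k^-=\int_{-\infty}^{l_k}\pi_k,\qquad \theta_k^+=\int_{r_k}^\infty\pi_k .
\]
As $\pi_k>0$, these equations can be solved stage by stage. They define a bijection
from the finite thresholds $l_k<r_k$ onto the open simplex $\Theta$ of positive vectors
in $\R^{2n}$ with sum less than one. The Jacobian is triangular with diagonal entries
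$\pi_k(l_k)$ and $-\pi_k(r_k)$, so the bijection is a $C^1$ diffeomorphism. Let
$\bar y_k(\theta)$ be the mean of $\mu_k/p_k$, and put
\[
D_k(\theta)=\int(y-\bar y_k)^2\mu_k,\qquad
W(\theta)=\sum_k\big(c_kp_k(\theta)-q_kD_k(\theta)\big).
\]
Note that $p_k=1-\sum_{j\le k}(\theta_j^-+\theta_j^+)$ is affine in $\theta$.

\begin{lemma}\label{lem:conv}
Assume \textup{(L)}. Each $D_k$ is convex on $\Theta$, so $W$ is concave. The rule of
every equilibrium maximizes $W$.
\end{lemma}

\begin{proof}
Fix $\theta^0,\theta^1\in\Theta$ and $\omega\in(0,1)$. Write
$\langle A^\iota\rangle=(1-\omega)A^0+\omega A^1$. Quantities without a superscript
belong to $\theta=\langle\theta^\iota\rangle$. With $F_k(x)=\int_{-\infty}^x\pi_k$, we
prove by induction that for all real $b,b^0,b^1$,
\begin{equation}\label{eq:prof}
F_k(b)=\langle F_k^\iota(b^\iota)\rangle\quad\Longrightarrow\quad
\pi_k(b)\ge\langle\pi_k^\iota(b^\iota)\rangle .
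\end{equation}
If $\phi$ is positive and log-concave with distribution function $\Phi$, then
$\phi\circ\Phi^{-1}$ has the nonincreasing right derivative $\ell\circ\Phi^{-1}$ and is
concave. For $\phi=\phi_1$ this is \eqref{eq:prof} with $k=1$.

Assume \eqref{eq:prof} for $k$, and fix any $b^0,b^1$. The mixture
$\nu(z)=\langle\mu_k^\iota(b^\iota+z)\rangle$ has mass $p_k$. The nondecreasing map
$\psi:\R\to[l_k,r_k]$ given by
\[
F_k(\psi(z))=\theta_k^-+\int_{-\infty}^z\nu
\]
carries $\nu$ to $\mu_k$. The right side equals $\langle F_k^\iota(z^\iota)\rangle$,
where $z^\iota$ is the point of $[l_k^\iota,r_k^\iota]$ nearest to $b^\iota+z$. So
\eqref{eq:prof} gives $\pi_k(\psi(z))\ge\langle\pi^\iota_k(z^\iota)\rangle\ge\nu(z)$.
Since $\psi$ is absolutely continuous with $\psi'=\nu/\pi_k(\psi)$, it is
$1$-Lipschitz.

Choosing $b^\iota=\bar y_k(\theta^\iota)$ proves convexity:
\[
D_k(\theta)\le\int(y-\psi(0))^2\mu_k=\int(\psi(z)-\psi(0))^2\nu
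\le\int z^2\nu=\langle D_k(\theta^\iota)\rangle .
\]

To continue the induction, let $b,b^0,b^1$ satisfy the premise of \eqref{eq:prof} for
$k+1$. Let $\phi,\Phi,\ell$ belong to $v_{k+1}$. The premise says that
\[
u(z)=[\Phi(b-\psi(z))-\Phi(-z)]\,\nu(z)
\]
has integral zero. Since $b+z-\psi(z)$ is nondecreasing, $u$ changes sign at most once,
from negative to positive. The tangent inequality for $\phi\circ\Phi^{-1}$ gives
\[
\pi_{k+1}(b)-\langle\pi^\iota_{k+1}(b^\iota)\rangle
=\int[\phi(b-\psi(z))-\phi(-z)]\,\nu(z)\,dz\ge\int\ell(b-\psi(z))\,u(z)\,dz .
\]
The last integral is nonnegative by \eqref{eq:cheb}, because $\ell(b-\psi(z))$ is
nondecreasing in $z$. This completes the induction.

Finally, let $(\beta,\sigma)$ be an equilibrium with exit probabilities $\theta^0$, and
let $\sigma_\theta$ be the rule belonging to $\theta$. We have
$R(\sigma_\theta,\beta)\le G(\beta,c)=W(\theta^0)$ and $\bar y(\theta^0)=\beta$. As
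$\bar y$ is $C^1$,
\[
W(\theta)=R(\sigma_\theta,\beta)+\sum_kq_kp_k(\bar y_k(\theta)-\beta_k)^2
\le W(\theta^0)+O(|\theta-\theta^0|^2_\infty).
\]
All directional derivatives of the concave function $W$ at $\theta^0$ are thus
nonpositive, and $\theta^0$ is a maximizer.
\end{proof}

\subsection{Global convergence and its rate}

We can now state the main result. Let
$\bar p=\sup_b\Prob(|w_0-b|\le\sqrt\lambda)$. Since $\phi_w$ is positive, $\bar p<1$.

\begin{theorem}\label{thm}
Assume \textup{(L)} or \textup{(S)}, and let $\alpha^0$ be arbitrary.
\begin{enumerate}
\item[\textup{(i)}] The costs $J(f^i,\alpha^i)$ converge to $J^*$. In particular, every
fixpoint of Algorithm 1 is globally optimal.
\item[\textup{(ii)}] If both densities have single modes, then Algorithm 1 has exactly
one fixpoint $\alpha^*$, which is globally asymptotically stable. Near $\alpha^*$ the
iteration is a $C^1$ map. The spectral radius $\gamma_N$ of its Jacobian at $\alpha^*$
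satisfies
\begin{equation}\label{eq:rate}
1-\gamma_N\ \ge\ \eta\,\Big(\sum_{j=0}^{N-1}(a^2\bar p)^{j/2}\Big)^{-2},
\end{equation}
where $\eta>0$ depends only on $a$, $\lambda$, $\phi_{e_0}$ and $\phi_w$. For every run
and every $\gamma\in(\gamma_N,1)$ there is a constant $K$ with
\[
|\alpha^i-\alpha^*|_\infty\le K\gamma^i,\qquad J(f^i,\alpha^i)-J^*\le K\gamma^{2i}.
\]
\end{enumerate}
\end{theorem}

The proof is given in the appendix.

If $a^2\bar p<1$, then \eqref{eq:rate} gives
$\sup_N\gamma_N\le1-\eta(1-|a|\sqrt{\bar p})^2<1$. This applies to every $\lambda$ when
$|a|\le1$, and to every $a$ when $\lambda$ is small. The uniformity concerns the
asymptotic factor only, since $K$ may depend on $N$ and on the run. Under (S) the
fixpoint is $\alpha^*=0$. Its global stability is then the theorem of \cite{mh12}, and
the new part is the rate.

\section{EXAMPLES}\label{S:ex}

Three examples show why the restrictions in Theorem~\ref{thm} are present.

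\medskip\noindent\textbf{Flat tops.} Let $N=1$ and $\lambda<1$. Let $\phi_{e_0}$ be
positive, even, log-concave and constant on $[-1,1]$. Every $\alpha$ with
$|\alpha|\le1-\sqrt\lambda$ is a fixpoint. So part (ii) needs single modes. The
unimodality assumption in \cite{mh12} must also be read in a strict sense.

\medskip\noindent\textbf{Unimodality cannot replace log-concavity.} We use Chung's
observation \cite{chung} that a convolution of unimodal densities need not be unimodal.
Let $N=2$, $\lambda=1$ and $a=20$. Let $U,U'$ be independent, each an equal mixture of
the uniform laws on $[0,1]$ and $[0,10]$. Take $e_0=U/20$ and $w_0=U'$. Centering these
variables would only translate the biases.

Choose $\alpha_{1,0}$ optimally. Then $G_1\le\frac12+\frac12\cdot\frac{4}{30}<\frac34$,
so the first reward of cycle $0$ is $c_1>\frac14$. For $\alpha_{0,-1}\in[0,\frac12]$
nothing is sent at time $0$, and
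\[
G_0=c_1-\E(e_0-\alpha_{0,-1})^2+\Gamma(\alpha_{1,-1}),\qquad
\Gamma(b)=\E\big(1-(U+U'-b)^2\big)^+ .
\]
The density of $U+U'$ equals $\frac1{20}+\frac x{400}$ on $[2,10]$ and decreases
strictly on $[10,20]$. So $\Gamma$ increases strictly on $[3,9]$, decreases strictly on
$[11,19]$, and is at most $\frac43\cdot\frac3{40}=\frac1{10}$ on $[3,19]$. On the other
hand,
\[
\Gamma(1)\ge\frac14\int_{-1}^1(1-x^2)(1-|x|)\,dx=\frac5{24}.
\]
The maximum of $G_0$ over $[0,\frac12]\times[3,19]$ thus exceeds its maximum over the
boundary of this box and is less than its global maximum.

Now convolve both densities with a narrow Gaussian. They become smooth and positive and
remain unimodal \cite{ibr}. The change in $G_0$ is uniformly small, so $G_0$ still has
a local maximizer that is not global. There a best response $\sigma$ satisfies
$R(\sigma,\cdot)\le G(\cdot,c)$, with equality at the maximizer. This point therefore
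also maximizes the concave quadratic $R(\sigma,\cdot)$. It is a suboptimal fixpoint of
Algorithm 1.

\medskip\noindent\textbf{Unstable systems.} Let both densities be the standard normal
density $\phi$, and let $\lambda=1$ and $|a|\ge3$. We claim that
\begin{equation}\label{eq:slow}
1-\gamma_N\le(0.8|a|)^{1-N}.
\end{equation}
So an exponential dependence on $N$, as in \eqref{eq:rate}, cannot be avoided in
general.

Use the Rayleigh quotient \eqref{eq:ray} of the appendix in cycle $0$, with
$u=(1,\dots,1)$. By \eqref{eq:def}, \eqref{eq:env} and \eqref{eq:bounds}, its numerator
is
\[
\sum_j\Delta_j=\frac12\int V_1'\phi'=\frac12\int V_1(y)(1-y^2)\phi(y)\,dy\le\phi(1).
\]
Since $\rho^2=1-2\phi(1)>0.49$, the trigger is silent whenever $|e_t|\le0.7$. For
$|e'|\le0.7$,
\[
\int_{-0.7}^{0.7}\phi(e'-ae)\,de\ge\frac{\Prob(|w_0|\le1.4)}{|a|}\ge\frac{0.8}{|a|}.
\]
Bound the initial density below by $\phi(0.7)$ and integrate out $e_0,e_1,\dots$ in
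turn. This gives $p_N\ge1.4\,\phi(0.7)(0.8/|a|)^{N-1}$. The denominator in
\eqref{eq:ray} is at least $a^{2(N-1)}p_N\ge\phi(1)(0.8|a|)^{N-1}$, and \eqref{eq:slow}
follows.

\section{CONCLUSIONS}

For first-order systems with positive log-concave densities, alternating optimization
solves the joint design problem globally without any symmetry. With single modes the
convergence is geometric. The asymptotic factor can be bounded independently of the
horizon when $|a|\le1$, and it can deteriorate exponentially for unstable systems.
Densities with bounded support, the exact range of $a$ with a uniform factor, and
higher-order systems are not settled here.

\appendix
\section{Proof of Theorem \ref{thm}}

In Steps 1 and 2 we consider one cycle whose rewards $c^i$ vary with the iteration,
with $c^i\to c>0$ and $\sum_i|c^{i+1}-c^i|_\infty<\infty$. Let $\sigma^i$ be a best
response to $(\beta^i,c^i)$, and let $\beta^{i+1}$ be the resulting vector of means.
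After discarding finitely many terms, $c/2\le c^i\le2c$. Then
\begin{equation}\label{eq:rough}
c_k/2-q_k(y-\beta^i_k)^2\le C^i_k(y)\le2\sum_jc_j-q_k(y-\beta^i_k)^2 .
\end{equation}
Hence there are constants $0<\rho_1<\rho_2$ such that $\sigma^i_k(y)=1$ for
$|y-\beta_k^i|<\rho_1$ and $\sigma^i_k(y)=0$ for $|y-\beta_k^i|>\rho_2$. In particular
$|\beta^{i+1}-\beta^i|_\infty\le\rho_2$.

\paragraph{Step 1: the sequence $\beta^i$ is bounded.}
Under (S) this follows from Lemma~\ref{lem:sym}. Assume (L), and suppose that the
coordinates before $k$ are bounded. We bound $\beta^i_k$ from above. The lower bound is
analogous.

Let $\kappa\in(0,\infty]$ be the limit at $+\infty$ of minus the score of $\phi_k$. The
function $\pi_k^i$ is a mixture of translates of $\phi_k$ by uniformly bounded amounts.
So its logarithmic derivative tends to $-\kappa$ at $+\infty$, uniformly in $i$.

Suppose that $\kappa=\infty$. For all sufficiently large values of $\beta_k^i$,
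\[
\int(y-\beta_k^i)\mu_k^i\le-\frac{\rho_1^2}4\,\pi^i_k(\beta^i_k-\rho_1/2)
+\frac{\rho_2^2}2\,\pi^i_k(\beta^i_k)<0 ,
\]
and thus $\beta_k^{i+1}<\beta_k^i$. As the steps are bounded, $\beta_k^i$ is bounded
above.

Suppose that $\kappa<\infty$, and set $\Psi^i=\int V_k^i(y)e^{-\kappa y}dy$. By
\eqref{eq:rough} there are constants with
\begin{equation}\label{eq:psi}
0<K_1\le e^{\kappa\beta_k^i}\Psi^i\le K_2 .
\end{equation}
Run the rule $\sigma^i$ from stage $k$ with the weight $e^{-\kappa(y-\beta_k^i)}$ in
place of $\pi^i_k$. For $j\ge k$, let $\tilde p_j\le2\rho_2e^{\kappa\rho_2}$ be the
mass that survives stage $j$, and let $\beta^i_j+\tilde d_j$ be its mean. Put
$d_j=\beta_j^{i+1}-\beta_j^i$. As $\beta_k^i\to\infty$, the weight and $\pi_k^i$ are
proportional on the support of $\sigma_k^i$ up to a factor $1+o(1)$. The survivors of
stage $j$ lie within $\rho_2$ of $\beta^i_j$. Therefore $d_j-\tilde d_j=o(1)$,
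uniformly in $i$ and in the later coordinates of $\beta^i$.

By \eqref{eq:env} and integration by parts,
\[
-2\sum_{j\ge k}q_j\tilde p_j\tilde d_j=\int (V_k^i)'(y)\,e^{-\kappa(y-\beta_k^i)}dy
=\kappa e^{\kappa\beta_k^i}\Psi^i\ge\kappa K_1 .
\]
By the Cauchy--Schwarz inequality, $\sum_jq_j\tilde p_j\tilde d_j^{\,2}$ is thus
bounded below by a positive constant. The rule $\sigma^i$ is optimal for
$(\beta^i,c^i)$ and feasible for $(\beta^{i+1},c^{i+1})$, so
\[
e^{\kappa\beta_k^i}(\Psi^{i+1}-\Psi^i)\ge\sum_{j\ge k}\tilde p_j
\Big[q_j\tilde d_j^{\,2}-q_j(d_j-\tilde d_j)^2+c_j^{i+1}-c_j^i\Big].
\]
Hence there are $b$ and $i_0$ such that $\Psi^{i+1}\ge\Psi^i$ whenever $i\ge i_0$ and
$\beta^i_k\ge b$. If $\beta_k^i<b$, then $\Psi^{i+1}\ge K_1e^{-\kappa(b+\rho_2)}$. So
$\inf_i\Psi^i>0$, and \eqref{eq:psi} bounds $\beta_k^i$ from above.

\paragraph{Step 2: limit points are optimal equilibria.}
Since $|G(\beta,c)-G(\beta,c')|\le n|c-c'|_\infty$,
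\[
G(\beta^{i+1},c^{i+1})-G(\beta^i,c^i)\ge\sum_kq_kp_k^i(\beta_k^{i+1}-\beta_k^i)^2
-n|c^{i+1}-c^i|_\infty .
\]
The sequence $G(\beta^i,c^i)$ is bounded and has summable decrements, so it has bounded
variation. By Step 1 and positivity of the densities, $\inf_ip_k^i>0$. Hence
$\beta^{i+1}-\beta^i\to0$.

Let $\beta^i\to\beta$ along a subsequence. Along a further subsequence, each
$\sigma_k^i$ converges weak$^*$ in $L^\infty$ to some $\sigma_k$. Since $C_k^i\to C_k$
locally uniformly, $\sigma$ is a best response to $(\beta,c)$. The products
$\prod_{j\le k}\sigma_j^i(y_j)$ converge weak$^*$ on $\R^k$, because their factors
depend on different variables. So the identity
$\E[(y_k-\beta_k^{i+1})\prod_{j\le k}\sigma^i_j(y_j)]=0$ passes to the limit, and
$(\beta,\sigma)$ is an equilibrium.

By Lemma~\ref{lem:sym} or Lemma~\ref{lem:conv}, all equilibria for $c$ have the same
gain, and $G(\beta^i,c^i)$ converges to it. Apply this also with $c^i\equiv c$ and an
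arbitrary starting point. Then $G(\beta^i,c)$ is nondecreasing, so the common gain is
$\max_\beta G(\beta,c)$.

\paragraph{Step 3: proof of (i).}
Let $G_s^i$ be the values in Lemma~\ref{lem:dec}(a) for $\alpha^i$. We claim that
$G^i_s$ has bounded variation in $i$ and tends to $G^*_s$. This is trivial for $s=N$.
If it holds for all later cycles, then the rewards of cycle $s$ have bounded variation
and tend to $c^*$, which is positive by Lemma~\ref{lem:dec}(c). Step 2 gives the claim
for $s$. Hence $J(f^i,\alpha^i)\to\sum_s(\lambda-G_s^*)$. This limit equals $J^*$ by
Lemma~\ref{lem:dec}(b). A fixpoint generates a constant run, so it is optimal.

\paragraph{Step 4: linearization.}
From now on the densities have single modes. Fix a cycle and an equilibrium for the
rewards $c^*$. By Lemma~\ref{lem:int}, $C_k$ has exactly two zeros, both simple.

We argue backward in $k$ for nearby $(\beta,c)$. If $C_k$ is jointly $C^1$ in
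$(y,\beta,c)$, the implicit function theorem and \eqref{eq:rough} show that it still
has exactly two zeros $l_k,r_k$, which are $C^1$ in $(\beta,c)$. The partial
derivatives of $\E V_k(y+v_k)$ are then the continuous functions
$\int_{l_k}^{r_k}\partial C_k(z)\,\phi_k(z-y)\,dz$. So $C_{k-1}$, and finally $G$, are
$C^1$ as well. The means $\bar y_j$ are $C^1$ in the thresholds, so the update of
$\beta$ is a $C^1$ function of $(\beta,c)$.

The same induction gives $\partial C_k/\partial\beta_j=2q_jh_{kj}$ for $j\ge k$. Let
$z\in\{l_k,r_k\}$. By \eqref{eq:env} and \eqref{eq:signs}, at the equilibrium,
\[
\frac{\partial z}{\partial\beta_j}=\frac{q_j|h_{kj}(z)|}{|H_k(z)|},\qquad
\frac{\partial\bar y_j}{\partial z}=\frac{\pi_k(z)|h_{kj}(z)|}{p_j}\qquad(j\ge k),
\]
and both derivatives vanish for $j<k$. The Jacobian of the update with respect to
$\beta$ is therefore $\operatorname{diag}(q_jp_j)^{-1}M$, where
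\begin{equation}\label{eq:M}
M_{jj'}=\sum_{k\le\min\{j,j'\}}\ \sum_{z\in\{l_k,r_k\}}\frac{\pi_k(z)}{|H_k(z)|}\;
q_j|h_{kj}(z)|\;q_{j'}|h_{kj'}(z)| .
\end{equation}
The matrix $M$ is symmetric and positive semidefinite, with nonnegative entries.

Adding a number $b$ to all entries of $\beta$ shifts all thresholds by $b$. Measured
from the shifted thresholds, this only replaces $\phi_1$ by $\phi_1(\cdot+b)$.
Differentiating $\bar y_j$ at $b=0$ gives the row sums
$1+p_j^{-1}\int_{l_1}^{r_1}h_{1j}\phi_1'$ of the Jacobian. By \eqref{eq:signs},
\begin{equation}\label{eq:def}
\Delta_j:=q_jp_j-\sum_{j'}M_{jj'}=-q_j\int_{l_1}^{r_1}h_{1j}\phi_1'\ \ge0 .
\end{equation}
The eigenvalues of the Jacobian are real and nonnegative. The largest one,
$\gamma^{(s)}$, satisfies
\begin{equation}\label{eq:ray}
1-\gamma^{(s)}=\min_{u\ne0}
\frac{\sum_j\Delta_ju_j^2+\sum_{j<j'}M_{jj'}(u_j-u_{j'})^2}{\sum_jq_jp_ju_j^2}.
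\end{equation}

\paragraph{Step 5: estimates independent of the horizon.}
We show that
\begin{equation}\label{eq:unif}
\Delta_1\ge\eta,\qquad M_{k,k+1}\ge\eta\,q_{k+1}p_{k+1}\quad(1\le k<n).
\end{equation}
All constants in this step are positive and depend only on $a$, $\lambda$ and the two
densities.

Consider stage $k$ in the original coordinate $e=a^{k-1}y_k$. Let $Y$ be its silent
interval, $\alpha$ its bias and $V$ the function $V_k$ in this coordinate. Let
$\phi\in\{\phi_{e_0},\phi_w\}$ be the density of the noise that enters the stage, and
let $m$ be its mode. Let $X$ be $a$ times the preceding silent interval, or $X=\{0\}$
if $k=1$. By \eqref{eq:bounds},
\begin{equation}\label{eq:conf}
[\alpha-\rho,\alpha+\rho]\subset Y\subset[\alpha-\sqrt\lambda,\alpha+\sqrt\lambda],
\qquad 2|a|\rho\le\operatorname{length}(X)\le2|a|\sqrt\lambda\quad(k\ge2),
\end{equation}
and $(\rho^2-(e-\alpha)^2)^+\le V(e)\le\lambda\one_Y(e)$.

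First, there is a constant $\varepsilon$ such that
\begin{equation}\label{eq:mode}
[m-\varepsilon,m+\varepsilon]\subset Y-x^*\quad\text{for some }x^*\in X .
\end{equation}
Under (S), take $x^*=0$ and $\varepsilon=\rho$. Under (L), \eqref{eq:foc} says that an
average over $x\in X$ of the continuous function $\int V(e)\phi'(e-x)\,de$ vanishes. So
this function has a zero $x^*\in X$. We have $\phi'>0$ a.e.\ to the left of $m$ and
$\phi'<0$ a.e.\ to its right. Hence $m\in Y-x^*$, and the two sides of $m+x^*$
contribute equally to
\[
\int V(e)|\phi'(e-x^*)|\,de\ \ge
\min_{|b-m|\le\sqrt\lambda}\int(\rho^2-(z-b)^2)^+|\phi'(z)|\,dz=:2\eta_1>0 .
\]
Thus $\lambda(\phi(m)-\phi(z))\ge\eta_1$ at both endpoints $z$ of $Y-x^*$. Continuity
of $\phi$ gives \eqref{eq:mode}.

For $k=1$ we have $\Delta_1=-\int_Y(e-\alpha)\phi'(e)\,de$, where $\alpha$ is the
conditional mean of $\phi$ on $Y$. Under (S) this is positive because $Y$ is symmetric.
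Under (L) it is a positive multiple of minus the conditional covariance of $e$ and the
score. The score is nonincreasing, and it is not constant on $Y$ by \eqref{eq:mode}, so
again $\Delta_1>0$. The expression is continuous in $Y$. The intervals of length at
most $2\sqrt\lambda$ that contain $[m-\varepsilon,m+\varepsilon]$, and are symmetric in
case (S), form a compact family. This proves the first bound in \eqref{eq:unif}.

For $k\ge2$ put $\hat h(x)=\int_Y(e-\alpha)\phi(e-x)\,de$, so that
$h_{k-1,k}(y)=a^{1-k}\hat h(a^{k-1}y)$. We claim that $\hat h$ does not vanish at both
endpoints of $X$. Under (S), $X$ and $Y$ are symmetric and $\alpha=0$, so this follows
from \eqref{eq:refl}. Under (L), suppose the contrary. As in \eqref{eq:vd}, the
function $(e-\alpha)\phi(e-x)/\phi(\alpha-x)$ is nondecreasing in $x$. It must then be
constant on $X$ for every $e\in Y$. Differentiation shows that the score has the same
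value at both endpoints of $Y-x$ for a.e.\ $x\in X$. For $x$ near $x^*$ these endpoints
lie on opposite sides of $m$, which is a contradiction.

This argument used only \eqref{eq:conf}, \eqref{eq:mode} and, in case (S), symmetry. Up
to a common translation, the tuples $(X,Y,\alpha,x^*)$ with these properties form a
compact set. Hence $|\hat h|\ge\eta_2$ at one endpoint of $X$, for a constant $\eta_2$.

Next, \eqref{eq:conf} and \eqref{eq:mode} give $|e-x-m|\le2(1+|a|)\sqrt\lambda$ for
$e\in Y$ and $x\in X$. So $\phi(e-x)\ge\eta_3$ for these points. Also, the derivative
of $C_k$ with respect to $e$ is bounded on $Y$ by
$K_3=2\sqrt\lambda+|a|\lambda\int|\phi_w'|$. Now return to the scaled coordinates. For
each $k<n$, one of the points $z\in\{l_k,r_k\}$ satisfies
\[
\pi_k(z)\ge\eta_3|a|^{k-1}p_{k-1},\quad |h_{kk}(z)|\ge\rho|a|^{1-k},\quad
|h_{k,k+1}(z)|\ge\eta_2|a|^{-k},\quad |H_k(z)|\le K_3|a|^{k-1}.
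\]
The corresponding term of \eqref{eq:M} gives
\[
M_{k,k+1}\ge\frac{\eta_2\eta_3\rho}{K_3|a|}\,q_{k+1}p_{k-1}.
\]
Since $p_{k-1}\ge p_{k+1}$, this proves \eqref{eq:unif}.

\paragraph{Step 6: the spectral bound.}
Given $u$, set $\xi_k=a^{k-1}u_k$, $\xi_0=0$ and $\zeta_k=\xi_k-a\xi_{k-1}$. The
denominator in \eqref{eq:ray} is $\sum_kp_k\xi_k^2$. By \eqref{eq:unif}, the numerator
is at least $\eta\sum_kp_k\zeta_k^2$. By \eqref{eq:conf}, $p_{k+1}\le\bar p\,p_k$ for
$k\ge1$. Since $\xi_k=\sum_{j\le k}a^{k-j}\zeta_j$,
\[
\sqrt{p_k}\,|\xi_k|\le\sum_{j\le k}(a^2\bar p)^{(k-j)/2}\sqrt{p_j}\,|\zeta_j| .
\]
Young's convolution inequality yields
\[
\sum_kp_k\xi_k^2\le\Big(\sum_{j=0}^{N-1}(a^2\bar p)^{j/2}\Big)^2\sum_kp_k\zeta_k^2 .
\]
So $1-\gamma^{(s)}$ is at least the right side of \eqref{eq:rate}.

\paragraph{Step 7: proof of (ii).}
We first show that each cycle has only one equilibrium bias for $c^*$. Under (S) this
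is Lemma~\ref{lem:sym}. Under (L), let $\Theta^*$ be the set of maximizers of $W$. By
Lemma~\ref{lem:conv} it is convex, and every equilibrium bias lies in
$\bar y(\Theta^*)$. Conversely, if $\theta\in\Theta^*$, then Step 2 gives
$R(\sigma_\theta,\bar y(\theta))=\max_\beta G(\beta,c^*)$. By \eqref{eq:gap},
$(\bar y(\theta),\sigma_\theta)$ is an equilibrium. The set of equilibrium biases is
thus the nonempty connected set $\bar y(\Theta^*)$. Each of its points is isolated,
because $\gamma^{(s)}<1$. So it is a single point.

These points, one for each cycle, form a fixpoint $\alpha^*$. By Steps 1--3 every run
is bounded and has $\alpha^*$ as its only limit point. So every run converges to
$\alpha^*$, and there is no other fixpoint.

The rewards of a cycle depend only on the biases of later cycles. By Step 4, the
iteration is therefore $C^1$ near $\alpha^*$, and its Jacobian is block triangular with
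diagonal blocks similar to those of Step 4. Hence $\gamma_N=\max_s\gamma^{(s)}$, and
Step 6 proves \eqref{eq:rate}.

For $\gamma\in(\gamma_N,1)$, choose a norm in which the Jacobian has operator norm less
than $\gamma$. The iteration contracts a small ball around $\alpha^*$ by the factor
$\gamma$, and every run enters this ball. This gives global asymptotic stability and
$|\alpha^i-\alpha^*|_\infty\le K\gamma^i$. Finally, let $f^*$ be the event-trigger
belonging to $\alpha^*$. The entries of $\alpha^*$ are conditional means under $f^*$,
so
\[
J(f^i,\alpha^i)\le J(f^*,\alpha^i)\le J^*+N|\alpha^i-\alpha^*|_\infty^2 .
\]
Enlarging $K$ completes the proof. \qed

\end{document}
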